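# Monotonicity along production trade-offs for the max Russell graph measure and other unit-invariant measures

Claude

*Autonomous unpublished manuscript*

## Abstract

A production trade-off declares that one activity is no harder to achieve than another. We ask whether a unit can raise its efficiency score by applying such a trade-off, for instance by exchanging a silver medal for a bronze one. We work with polyhedral technologies whose defining inequalities have strictly positive multipliers, as Hori and Sekitani do for the max Russell graph measure. With two or more inputs, on every such technology, every trade-off that increases an output raises this measure somewhere. No closest target measure with a strictly monotone objective in the scaling factors respects an input or output substitution on all technologies that admit it.

We then determine exactly which lists of trade-offs can be respected, on all technologies that admit them, by a continuous, unit-invariant and strongly monotone measure. One linear program decides the question. If no listed trade-off increases both an input and an output, we construct such a measure from at most one linear program per input and output. If, in addition, each listed trade-off exchanges just two factors, this measure is the least upward correction of the rescaled max Russell graph measure under our axioms. It then also gives the sharp bound on how much inefficiency the trade-offs can conceal.

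## 1 Introduction

Data envelopment analysis (DEA) [4, 6] compares each decision making unit (DMU) with a production possibility set (PPS) built from observed inputs and outputs. Further knowledge enters through the production trade-offs of Podinovski [14], which are changes that every DMU is assumed able to make.

Since Färe and Lovell [9] and Russell [16], efficiency measures have been judged by axioms, among them the following:

- indication (exactly the efficient activities receive the score one);
- strong monotonicity (any Pareto improvement raises the score);
- unit invariance (the score does not depend on the units of measurement).

The Russell graph measure (RGM) [8] loses the first two properties at zero outputs [13], and measures based on closest targets can fail even weak monotonicity [2]. Aparicio and Pastor [3] and Sekitani and Zhao [17] restored strong monotonicity for positive data by extending efficient facets. Hori and Sekitani [11, 12] used trade-offs instead and admitted zeros. Under a frontier assumption, their max RGM [12] satisfies all three axioms and is computed by $m+s$ linear programs (LPs), where $m$ and $s$ are the numbers of inputs and outputs.

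These results concern Pareto dominance, but trade-offs supply further comparisons. The Olympic model of [12] assumes that a nation can always obtain a bronze medal in place of a silver one. A nation that does so should not be rewarded. We call this requirement *trade-off monotonicity*. It fails in that very model: Albania scores higher with its two bronze medals than it would with one silver and one bronze.

Our purpose is to find which measures satisfy the requirement for a given list $R$ of trade-offs, under the frontier assumption of [12]. The answers depend on the cone $\mathcal D$ of factorwise rescalings that map the cone of trade-offs into itself.

- Closest target measures with strictly monotone objectives, including the max RGM, satisfy it exactly when $R$ amounts to pure downsizing (Theorem 3.2). For $m\ge2$, every trade-off that increases an output raises the max RGM somewhere on each individual PPS (Theorem 3.3).
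- If no member of $R$ increases both an input and an output, rescaling blocks of factors repairs the max RGM with at most $m+s$ LPs (Theorem 4.1). For two-factor trade-offs the repair is minimal, and the largest block size is the sharp factor by which inefficiency can be understated (Theorems 4.2 and 4.3).
- A continuous, unit-invariant and strongly monotone measure with the property exists, in any functional form, if and only if some element of $\mathcal D$ contracts all inputs and expands all outputs (Theorem 5.1).

The closest earlier studies are [11, 12, 17], whose monotonicity axioms use only Pareto dominance. Podinovski and Papaioannou [15] ask which lists of trade-offs are acceptable as assumptions on the technology; we ask which of them a measure can respect. We know of no earlier treatment of this question. Some of our tools have precedents. Our blocks resemble the cumulated factors used for ordinal weight restrictions [1, 10]. The path in Section 5 is a factorwise version of the hyperbolic and generalized distance functions [7, 8]. Matrices that preserve a cone are a classical subject [5].

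Section 2 fixes the setting. Section 3 examines closest target measures, and Section 4 develops the repaired measure. Section 5 proves the existence criterion and its LP check. Section 6 returns to the Olympic data, and Section 7 concludes.

## 2 Preliminaries

Let $m,s\ge1$ and $d=m+s$. We write an activity as $z=(-x,y)\in\mathbb R^d$, so that larger is better in every coordinate. The coordinates are called *factors*, and $\mathcal I$ and $\mathcal O$ are the sets of inputs and outputs. The symbol $\otimes$ denotes the componentwise product, $e_k$ a unit vector, and $\mathbf 1$ the all-ones vector. Put
$$Z=\{(-x,y)\mid x\ge0,\ y\ge0,\ y\ne0\}.$$

A PPS has the form $T=P\cap Z$. Here $P$ is the sum of the convex hull of the observed activities, the cone generated by finitely many trade-offs, and $-\mathbb R^d_+$. Let $\mathcal T$ be the class of PPSs for which
$$P=\{z\mid g_l(z):=b_l-a^l\cdot z\ge0,\ l=1,\dots,L\},\qquad L\ge1,\quad a^l\in\mathbb R^d_{++}.\tag{1}$$
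This is the frontier assumption of [12]: the weakly and strongly efficient frontiers of $P$ coincide and are nonempty. The strongly efficient frontier of $T$ is then
$$\partial^s(T)=\{z\in T\mid \min_l g_l(z)=0\};$$
see [12, Lemmas 2.1 and 2.2].

Fix a finite list $R\subset\mathbb R^d$ of trade-offs that the score should respect. A PPS may have other trade-offs as well. Define
$$C=\operatorname{cone}(R)-\mathbb R^d_+,\qquad W=\{a\in\mathbb R^d_{++}\mid a\cdot r\le0\ \text{ for all } r\in R\}.$$
Let $\mathcal T_R$ consist of the members of $\mathcal T$ generated with a list of trade-offs containing $R$. For these PPSs, $P+C=P$ and every $a^l$ lies in $W$.

We assume throughout that $W\neq\emptyset$, since otherwise $\mathcal T_R$ is empty. Then $W$ is dense in the polar cone of $C$, so
$$c\in C\iff a\cdot c\le0\ \text{ for all }a\in W.\tag{2}$$

For $a>0$ and $b\in\mathbb R$, let $H(a,b)=\{z\in Z\mid a\cdot z\le b\}$. This set belongs to $\mathcal T$: take one DMU with positive inputs and outputs on the hyperplane $a\cdot z=b$, and use a basis of $a^\perp$ and its negative as trade-offs. If $a\in W$, adding $R$ changes nothing, so $H(a,b)\in\mathcal T_R$.

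An efficiency measure assigns a number $F(z;T)\in[0,1]$ to each $T\in\mathcal T$ and $z\in T$. We use the following axioms.

- **Indication (I):** $F(z;T)=1$ exactly when $z\in\partial^s(T)$.
- **Strong monotonicity (SM):** $F(z;T)<F(z';T)$ for distinct $z,z'\in T$ with $z\le z'$.
- **Continuity (CO):** $F(\cdot;T)$ is continuous on $T$.
- **Unit invariance (UI):** $F(\lambda\otimes z;\lambda\otimes T)=F(z;T)$ for all $\lambda\in\mathbb R^d_{++}$.
- **Antitonicity in the PPS (A):** $F(z;T)\ge F(z;T')$ if $z\in T\subseteq T'$.
- **Trade-off monotonicity (TM):** $F(z+c;T)\le F(z;T)$ for all $T\in\mathcal T_R$, $z\in T$ and $c\in C$ with $z+c\in Z$.

Our main tool is the cone
$$\mathcal D=\{\delta=(\theta,\phi)\in\mathbb R^m_+\times\mathbb R^s_+\mid \delta\otimes r\in C\ \text{ for all } r\in R\}.$$

**Lemma 2.1.** *The set $\mathcal D$ is a closed convex cone that contains $\mathbf 1$ and is closed under $\otimes$. For $\delta\in\mathbb R^d$,*
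$$\delta\in\mathcal D\iff \delta\otimes C\subseteq C\iff \delta\cdot(a\otimes c)\le0\ \text{ for all }a\in W,\ c\in C.\tag{3}$$

*Proof.* The second equivalence follows from (2). Taking $c=-e_k$ in the last condition gives $\delta_k\ge0$. For $\delta\geq0$, the inclusion $\delta\otimes C\subseteq C$ needs to be checked only on $R$. This proves the first equivalence. The other assertions follow from the middle condition, because $C$ is a closed convex cone. ∎

Unit invariance lets us combine trade-offs made in different technologies. The next lemma records the consequence.

**Lemma 2.2.** *Let $F$ satisfy (CO), (UI) and (TM), and put $\Psi_b(w)=F(w;H(\mathbf 1,b))$. Then $F(z;H(a,b))=\Psi_b(a\otimes z)$ for all $a>0$. Moreover, if $w,w'\in H(\mathbf 1,b)$ and $\delta\cdot w'\le\delta\cdot w$ for all $\delta\in\mathcal D$, then $\Psi_b(w')\le\Psi_b(w)$.*

*Proof.* The first assertion follows from (UI) and $a\otimes H(a,b)=H(\mathbf 1,b)$. By (TM), for $a\in W$ and $c\in C$ we therefore have
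$$\Psi_b(w+a\otimes c)\le\Psi_b(w)\tag{4}$$
whenever both arguments lie in $H(\mathbf 1,b)$.

Let $M$ be the convex cone of finite sums of such vectors $a\otimes c$. By (3), its polar cone is $\mathcal D$. By the bipolar theorem, the hypothesis on $w,w'$ says that $w'-w\in\operatorname{cl}M$.

Let $\Omega$ be the interior of $H(\mathbf 1,b)$, which is nonempty and convex. Suppose first that $w,w'\in\Omega$ and $w'-w=h_1+\dots+h_J$, with each $h_j$ of the form $a\otimes c$. Starting at $w$, take the steps $h_1/N,\dots,h_J/N$, and repeat this sequence $N$ times. The path stays within distance $O(1/N)$ of the compact segment $[w,w']\subset\Omega$. For large $N$, (4) thus applies at every step, which gives $\Psi_b(w')\le\Psi_b(w)$.

By (CO), this inequality extends to $w,w'\in\Omega$ with $w'-w\in\operatorname{cl}M$. For general $w,w'$, fix $w^0\in\Omega$, apply it to $(1-\epsilon)w+\epsilon w^0$ and $(1-\epsilon)w'+\epsilon w^0$, and let $\epsilon\downarrow0$. ∎

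## 3 Closest Target DEA Models

Let $B=[0,1]^m\times[1,\infty)^s$. An *objective* is a continuous function $f:B\to[0,1]$ that is nondecreasing in $\theta$, nonincreasing in $\phi$, and equal to one exactly at $\mathbf 1$. Its closest target measure is
$$F_f(z;T)=\sup\{f(\delta)\mid\delta\in B,\ \delta\otimes z\in\partial^s(T)\}.\tag{5}$$
The problem is feasible, since expanding one positive output eventually reaches the frontier. We call $f$ *strict* if, at any point where $f>0$, moving a component closer to one strictly increases $f$.

The max RGM $\hat F$ has the strict objective $\frac1d(\sum_i\theta_i+\sum_o1/\phi_o)$. The slacks-based and BRWZ objectives used in [11],
$$\frac{\frac1m\sum_i\theta_i}{\frac1s\sum_o\phi_o}\qquad\text{and}\qquad\Big(\frac1m\sum_i\theta_i\Big)\Big(\frac1s\sum_o\frac1{\phi_o}\Big),$$
are also strict.

As in [12], let $\tilde F=1-d(1-\hat F)$ be the rescaled max RGM. By [12, Theorem 4.3], $\tilde F=\max\{\theta^*,1/\phi^*\}$. Here $\theta^*$ is the largest of the minimal feasible contraction factors of single positive inputs (zero if $x=0$), and $\phi^*$ is the smallest of the maximal feasible expansion factors of single positive outputs. In terms of (1),
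$$1-\tilde F(z;T)=\min_l\frac{g_l(z)}{\max\{\max_{i\in\mathcal I}a^l_ix_i,\ \ g_l(z)+\max_{o\in\mathcal O}a^l_oy_o\}}.\tag{6}$$
For example, on the PPS $y_1+y_2\le x+2$ with $x=1$, exchanging $y=(1,1)$ for $y=(0,2)$ raises $\tilde F$ from $1/2$ to $2/3$.

To explain this behavior, put
$$t_0=\max_{o\in\mathcal O}\lim_{\lambda\to\infty}f(\mathbf 1+\lambda e_o)<1.$$
For the three objectives above, expanding a single output shows that all scores exceed $t_0$. For them, the next theorem is therefore an equivalence.

**Theorem 3.1.** *Let $f$ be an objective.*

*(a) If $F_f$ satisfies (TM), then (5) has an optimal solution in $\mathcal D$ whenever $F_f(z;T)>t_0$.*

*(b) If (5) has an optimal solution in $\mathcal D$ for all $T\in\mathcal T_R$ and $z\in T$, then $F_f$ satisfies (TM). The same conclusion holds if $B\subseteq\mathcal D$.*

*Proof.* We begin with an observation.

(S) If $z\in T$, $\delta\in B$ and $a^l\cdot(\delta\otimes z)\ge b_l$ for some $l$, then the segment $[\mathbf 1,\delta]$ contains a feasible solution $\delta'$ of (5), and $f(\delta')\ge f(\delta)$.

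This follows from the intermediate value theorem applied to $\min_lg_l(\delta'\otimes z)$, and from the monotonicity of $f$.

*Proof of (b).* Let $c\in C$, and let $\delta\in\mathcal D$ be feasible for $z+c$, with $a^l\cdot(\delta\otimes(z+c))=b_l$. By (3), $a^l\cdot(\delta\otimes z)\ge b_l$. Hence (S) gives $F_f(z;T)\ge f(\delta)$. Under either hypothesis, the supremum of $f$ over these $\delta$ is $F_f(z+c;T)$.

*Proof of (a).* Fix $t\in(t_0,1]$. The set $B_t=\{\delta\in B\mid f(\delta)\ge t\}$ is compact, because $f(\delta)\le f(\mathbf 1+(\delta_o-1)e_o)$ for every output $o$. The feasible set of (5) is closed, so its supremum is attained whenever it exceeds $t_0$. Put $h(w)=\max_{\delta\in B_t}\delta\cdot w$. By (S),
$$F_f(z;T)\ge t\iff h(a^l\otimes z)\ge b_l\ \text{ for some }l.\tag{7}$$

We claim that
$$h(a\otimes(z+c))\le h(a\otimes z)\qquad(a\in W,\ c\in C,\ z,z+c\in Z).\tag{8}$$
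Otherwise, set $b=h(a\otimes(z+c))$. Since $\mathbf 1\in B_t$, we have $a\cdot z\le h(a\otimes z)<b$. Thus $z\in H(a,b)$, and (7) gives
$$F_f(z;H(a,b))<t\le F_f(z+c;H(a,b)),$$
contrary to (TM).

Now let $w\in\operatorname{int}Z$, and let $\delta\in B_t$ attain $h(w)$. Given $a\in W$ and $c\in C$, write $w=a\otimes z$. For small $\epsilon>0$, (8) yields
$$\delta\cdot(w+\epsilon\,a\otimes c)\le h(w+\epsilon\,a\otimes c)\le h(w)=\delta\cdot w.$$
Hence $\delta\in\mathcal D$ by (3). Taking limits in the compact set $B_t\cap\mathcal D$, we obtain
$$\text{for each }w\in\operatorname{cl}Z,\text{ some }\delta\in B_t\cap\mathcal D\text{ attains }h(w).\tag{9}$$

Finally, take $t=F_f(z;T)$ and an index $l$ as in (7). Apply (9) to $w=a^l\otimes z$, and then apply (S). The resulting optimal solution lies in $[\mathbf 1,\delta]\subseteq\mathcal D$. ∎

Call $c$ a *downsizing direction* if $c_i\ge0$ for all inputs and $c_o\le0$ for all outputs. Such a direction increases no input quantity and no output quantity.

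**Theorem 3.2.** *Let $f$ be strict. Then $F_f$ satisfies (TM) if and only if every $c\in C$ satisfies $c\le c'$ for some downsizing direction $c'\in C$. In particular, (TM) fails if a member of $R$ increases an output, or reduces an input without reducing any output.*

*Proof.* **The "if" part.** For $\delta\in B$, we have $\delta\otimes c\le\delta\otimes c'\le c'$, so $\delta\otimes c\in C$. Hence $B\subseteq\mathcal D$, and Theorem 3.1(b) applies.

**The "only if" part.** Choose $t<1$ larger than $t_0$ and than $f(\mathbf 1-e_i)$ for all inputs $i$.

Fix an output $o$. If $\delta\in B_t$ has a component other than $\delta_o$ that differs from one, resetting that component to one gives $f>t$. The component $\delta_o$ can then be increased within $B_t$. Thus the only maximizer of $\delta_o$ over $B_t$ has the form $\mathbf 1+\lambda e_o$ with $\lambda>0$.

For an input $i$, we have $\delta_i>0$ on $B_t$. The same argument shows that the only minimizer of $\delta_i$ has the form $\mathbf 1-\lambda e_i$ with $0<\lambda<1$.

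By (9), with $w=e_o$ and $w=-e_i$, all these vectors belong to $\mathcal D$. Powers, convex combinations and limits give $\mathbf 1+\mu e_o\in\mathcal D$ for $\mu\ge0$ and $\mathbf 1-\mu e_i\in\mathcal D$ for $0\le\mu\le1$. Products give $B\subseteq\mathcal D$. Since $\mathcal D$ is a closed cone, it also contains each $e_o$.

Let $c\in C$. Then $c_oe_o\in C$, so $c_o\le0$ by (2). Replacing the negative input components of $c$ by zero amounts to multiplying $c$ by an element of $B$. The result is the required $c'$.

For the last assertion, a trade-off $r$ with $r_o>0$ lies below no downsizing direction. If $r_i>0$ for some input and $r_o\geq0$ for all outputs, any downsizing direction $c'\ge r$ is nonnegative and nonzero. By (2), it is not in $C$. ∎

The preceding proofs vary the PPS. For the max RGM with at least two inputs, the failure occurs in every PPS.

**Theorem 3.3.** *Let $m\ge2$ and $T\in\mathcal T$, and let $c$ have a positive output component. Then there are $z$ and $\epsilon>0$ such that $z,z+\epsilon c\in T\cap\operatorname{int}Z$ and $\hat F(z+\epsilon c;T)>\hat F(z;T)$.*

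*Proof.* Put $\bar z=(-\mu\mathbf 1,0)$. Since $m\ge2$, we can take $\mu>0$ so large that $g_l(\bar z)>\mu\max_{i\in\mathcal I}a^l_i$ for all $l$. Every $z\in Z$ near $\bar z$ then lies in $T$, and (6) gives
$$\frac{\tilde F(z;T)}{1-\tilde F(z;T)}=\max_{l,o}\frac{a^l_oy_o}{g_l(z)}.$$
Let $\rho_o=\max_la^l_o/g_l(\bar z)>0$. If $\zeta$ has positive output components, the right-hand side at $\bar z+\epsilon\zeta$ equals $\epsilon\max_o\rho_o\zeta_o+O(\epsilon^2)$.

Let $k$ be an output with $c_k>0$. Choose $\zeta$ so that both $\zeta$ and $\zeta+c$ have positive output components and $\rho_k\zeta_k=\max_o\rho_o\zeta_o$. Then
$$\max_o\rho_o(\zeta_o+c_o)\ge\rho_k(\zeta_k+c_k)>\max_o\rho_o\zeta_o.$$
Thus $z=\bar z+\epsilon\zeta$ has the required property for small $\epsilon$. ∎

## 4 Block Max Russell Graph Measure

Theorem 3.1 suggests replacing single factors by groups whose joint rescaling belongs to $\mathcal D$. Draw an arc $p\to q$ between factors whenever $r_p<0<r_q$ for some $r\in R$. In this section we assume:

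**(N)** No arc leads from an input to an output. Equivalently, no member of $R$ increases both an input quantity and an output quantity.

This allows arbitrary substitutions among inputs and among outputs. It does not restrict the trade-offs of the PPS that are outside $R$. We call $R$ *pairwise* if each member has exactly one positive and one negative component. The following lemma does not need (N).

**Lemma 4.1.** *The cone $\mathcal D$ contains*
$$\mathcal D_0=\{\delta\ge0\mid\delta_p\ge\delta_q\text{ for every arc }p\to q\}.$$
*If $R$ is pairwise, then $\mathcal D=\mathcal D_0$.*

*Proof.* Let $\delta\in\mathcal D_0$ and $r\in R$. Let $\mu$ be the largest $\delta_q$ with $r_q>0$, or zero if there is none. Then $\delta\otimes r\le\mu r$, so $\delta\otimes r\in C$.

Conversely, let $\delta\in\mathcal D$ and $a\in W$, and let $r_p<0<r_q$ be the only nonzero components of $r\in R$. All powers of $\delta$ lie in $\mathcal D$. Hence $a_qr_q\delta_q^n\le a_p|r_p|\delta_p^n$ for all $n$, which forces $\delta_q\le\delta_p$. ∎

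For an output $k$, let the *block* $U_k$ consist of $k$ and all factors with a directed path to $k$. For an input $k$, let $U_k$ consist of $k$ and all factors reachable from $k$. By (N), a block contains only outputs or only inputs. Put $\kappa=\max_k|U_k|$.

For $t\in(0,1]$, let $\delta^k(t)$ equal one outside $U_k$. On $U_k$, let it equal $t$ if $k$ is an input and $1/t$ if $k$ is an output. No arc enters an output block and no arc leaves an input block, so $\delta^k(t)\in\mathcal D_0$. We define the *block max RGM* by
$$F_R(z;T)=\min\{t\in(0,1]\mid\delta^k(t)\otimes z\in T\ \text{ for all factors }k\}.\tag{10}$$

**Theorem 4.1.** *Under (N), $F_R$ is well-defined and satisfies (I), (SM), (CO), (UI), (A) and (TM). It is computed by at most $m+s$ LPs. For some $k$, the target $\delta^k(F_R(z;T))\otimes z$ is strongly efficient and keeps every positive input positive.*

*Proof.* Put
$$A_l^-=\max_{k\in\mathcal I}\sum_{j\in U_k}a^l_j|z_j|,\qquad A_l^+=\max_{k\in\mathcal O}\sum_{j\in U_k}a^l_jz_j>0.$$
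The constraints of (10) read $(1-t)A^-_l\le g_l(z)$ and $(1/t-1)A^+_l\le g_l(z)$ for all $l$. The feasible values of $t$ therefore form the interval $[F_R(z;T),1]$, where
$$1-F_R(z;T)=\min_l\frac{g_l(z)}{\max\{A^-_l,\ g_l(z)+A^+_l\}}<1.\tag{11}$$
This proves well-definedness, (I) and (CO). Properties (UI) and (A) follow directly from (10).

At $t=F_R(z;T)$, some pair $(l,k)$ satisfies
$$a^l\cdot(\delta^k(t)\otimes z)=b_l.\tag{12}$$
Since $t>0$, this gives the stated target.

If $z'\in T$, $z'\ge z$ and $z'\ne z$, then (12) implies $\delta^k(t)\otimes z'\notin P$. Hence $F_R(z';T)>t$, which is (SM).

For (TM), let $T\in\mathcal T_R$, $c\in C$ and $z+c\in Z$. For every $k$, Lemma 4.1 gives
$$\delta^k(t)\otimes(z+c)\in(P+C)\cap Z=T.$$
Hence $F_R(z+c;T)\le t$.

Finally, for each input $k$, minimize the common factor $\theta_k\ge0$ of the block $U_k$ subject to membership in $P$. For each output $k$ whose block contains a positive output, maximize the common factor $\phi_k$. Each problem is an LP in the envelopment description of $P$, and $F_R$ is the largest of the numbers $\theta_k$ and $1/\phi_k$. ∎

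Comparing (6) with (11) gives
$$1-F_R\le1-\tilde F\le\kappa\,(1-F_R).\tag{13}$$
Thus $F_R\ge\tilde F$, with equality when there are no arcs. For pairwise trade-offs, no smaller upward correction is possible.

**Theorem 4.2.** *Let $R$ be pairwise and satisfy (N). If a measure $G\ge\tilde F$ satisfies (CO), (UI), (A) and (TM), then $G\ge F_R$.*

*Proof.* Let $t=F_R(z;T)$, choose $(l,k)$ as in (12), and put $w=a^l\otimes z$. Obtain $w'$ from $w$ by replacing $w_k$ with $\sum_{j\in U_k}w_j$ and setting the other components in $U_k$ to zero. Both vectors lie in $H(\mathbf 1,b_l)$.

For $\delta\in\mathcal D=\mathcal D_0$, we have
$$\delta\cdot(w'-w)=\sum_{j\in U_k}(\delta_k-\delta_j)w_j\le0.$$
Indeed, $\delta_k\le\delta_j$ and $w_j\ge0$ in an output block, and both inequalities are reversed in an input block.

By (12), multiplying the single component $w'_k$ by $t$ (for an input) or $1/t$ (for an output) reaches the frontier of $H(\mathbf 1,b_l)$. Hence $\tilde F(w';H(\mathbf 1,b_l))\ge t$. Now (A) and Lemma 2.2, applied to $G$, give
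$$G(z;T)\ge G(z;H(a^l,b_l))=\Psi_{b_l}(w)\ge\Psi_{b_l}(w')\ge\tilde F(w';H(\mathbf 1,b_l))\ge t.\qquad∎$$

The repaired measure also limits what a DMU can gain under the original one.

**Theorem 4.3.** *Assume (N). For $T\in\mathcal T_R$, $z\in T$ and $c\in C$ with $z+c\in Z$,*
$$1-\hat F(z+c;T)\ \ge\ \frac{1-\hat F(z;T)}{\kappa}.$$
*For every pairwise $R$ satisfying (N), $\kappa$ cannot be replaced by a smaller positive constant.*

*Proof.* Since $1-\tilde F=d(1-\hat F)$, we may work with $\tilde F$. By (13) and (TM) for $F_R$,
$$1-\tilde F(z)\le\kappa(1-F_R(z))\le\kappa(1-F_R(z+c))\le\kappa(1-\tilde F(z+c)).$$

For sharpness, scale each trade-off to the form $-e_p+\rho e_q$, and call $\rho>0$ the rate of its arc. Membership in $W$ means that $a>0$ and $a_p\ge\rho a_q$ on all arcs. Fix $a^0\in W$. Its existence shows that the product of the rates around any cycle is at most one, so the maximal path products used below exist. Choose $k$ with $|U_k|=\kappa$.

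*Suppose that $k$ is an output.* For $j\in U_k$, let $a_j$ be the largest product of rates along a path from $j$ to $k$, with $a_k=1$. Outside $U_k$, put $a_j=\epsilon a^0_j$. No arc enters $U_k$, so $a\in W$ for small $\epsilon>0$. Combining the trade-offs along a maximizing path gives $e_k-e_j/a_j\in C$. Let
$$z=\sum_{j\in U_k}e_j/a_j,\qquad z'=\kappa e_k.$$
Then $z'-z\in C$. On $H(a,\kappa+g)$ with $g>0$, formula (6) gives
$$1-\tilde F(z)=\frac g{1+g},\qquad1-\tilde F(z')=\frac g{\kappa+g}.$$
The ratio tends to $\kappa$ as $g\downarrow0$.

*Suppose that $k$ is an input.* For $j\in U_k$, let $1/a_j$ be the largest product of rates along a path from $k$ to $j$, with $a_k=1$. Outside $U_k$, put $a_j=a^0_j/\epsilon$. No arc leaves $U_k$, so $a\in W$ for small $\epsilon>0$, and $e_j/a_j-e_k\in C$. Fix an output $o$, and let
$$z=\frac{e_o}{2a_o}-\sum_{j\in U_k}\frac{e_j}{a_j},\qquad z'=\frac{e_o}{2a_o}-\kappa e_k.$$
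Again $z'-z\in C$. On $H(a,a\cdot z+g)$ with $0<g<1/2$, formula (6) gives $1-\tilde F(z)=g$ and $1-\tilde F(z')=g/\kappa$. ∎

## 5 Existence Check for General Trade-offs

We now drop (N) and place no restriction on the form of the measure.

**Theorem 5.1.** *For any finite list $R$ with $W\neq\emptyset$, the following are equivalent.*

*(a) Some measure on $\mathcal T$ satisfies (SM), (CO), (UI) and (TM).*

*(b) Some $(\theta,\phi)\in\mathcal D$ satisfies $\max_i\theta_i<\min_o\phi_o$.*

*(c) Some measure on $\mathcal T$ satisfies (I), (SM), (CO), (UI), (A) and (TM).*

*Proof.* Clearly (c) implies (a).

**(a) implies (b).** Suppose that (b) fails. The convex cone $\mathcal D$ is then disjoint from the open convex cone
$$\Gamma=\{(\theta,\phi)\in\mathbb R^d\mid\max_i\theta_i<\min_o\phi_o\}.$$
By separation, there is $h\ne0$ with $h\cdot\delta\le0$ on $\mathcal D$ and $h\cdot\delta\ge0$ on $\operatorname{cl}\Gamma$. The set $\operatorname{cl}\Gamma$ contains $\pm\mathbf 1$, each $-e_i$ for $i\in\mathcal I$, and each $e_o$ for $o\in\mathcal O$. Hence
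$$h=(-\xi,\eta),\qquad\xi\ge0,\quad\eta\ge0,\quad\sum_i\xi_i=\sum_o\eta_o>0.$$

Both $w=(-2\xi,\eta)$ and $w+2h=(-4\xi,3\eta)$ lie in $H(\mathbf 1,0)$. Doubling all coordinates leaves this PPS unchanged. Lemma 2.2 and (UI) therefore give
$$\Psi_0(-4\xi,3\eta)\le\Psi_0(-2\xi,\eta)=\Psi_0(-4\xi,2\eta).$$
This contradicts (SM).

**(b) implies (c).** Scale $\delta=(\theta,\phi)$ so that $\max_i\theta_i<1<\min_o\phi_o$. For $\tau\ge0$, define
$$\gamma(\tau)=\big(\exp(\tau(\delta_k-1))\big)_{k=1}^d=\exp(-\tau)\sum_{n\ge0}\frac{\tau^n}{n!}\,\delta^{n},$$
where powers are componentwise and $\delta^0=\mathbf 1$. By Lemma 2.1, $\gamma(\tau)\in\mathcal D$. Put
$$Q(\tau,z)=\max_l\{a^l\cdot(\gamma(\tau)\otimes z)-b_l\}.$$
The function $Q$ is continuous and strictly increasing in each component of $z$. For $z\in T$, we have $Q(0,z)\le0$. Along the path, inputs shrink and a positive output grows exponentially. Thus $Q(\cdot,z)$ is strictly increasing and tends to infinity. It has a unique zero $\tau(z)\ge0$, which depends continuously on $z$, and
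$$\tau(z)=\max\{\tau\ge0\mid\gamma(\tau)\otimes z\in T\}.\tag{14}$$

Set $F(z;T)=\exp(-\tau(z))$. Then (CO) holds, and (14) gives (UI) and (A). Axiom (I) holds because $\tau(z)=0$ exactly when $Q(0,z)=0$. Axiom (SM) follows from the strict monotonicity of $Q$.

Finally, let $T\in\mathcal T_R$ and $c\in C$. By (3), $Q(\tau,z+c)\le Q(\tau,z)$ for all $\tau\geq0$. Hence $\tau(z+c)\ge\tau(z)$ whenever $z+c\in Z$, which is (TM). ∎

Condition (b) requires no observed data. Regard $R$ as a $d\times K$ matrix. Then (b) holds exactly when the following linear system in $(\theta,\phi,\Pi)$ is feasible:
$$\operatorname{diag}(\theta,\phi)\,R\le R\,\Pi,\qquad\Pi\in\mathbb R^{K\times K}_+,\qquad\theta\ge0,\qquad\theta_i+1\le\phi_o\quad(i\in\mathcal I,\ o\in\mathcal O).\tag{15}$$

**Corollary 5.1.** *(a) Condition (N) implies that (15) is feasible. For pairwise $R$, the converse holds.*

*(b) If $C\cap Z\neq\emptyset$, then (15) is infeasible. This is the case if $R$ by itself passes the frontier check of [12, Theorem 5.1], that is, if every nonzero $a\ge0$ with $a\cdot r\le0$ for all $r\in R$ is strictly positive.*

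*Proof.* (a) Under (N), $(\theta,\phi)=(0,\mathbf 1)$ lies in $\mathcal D_0$. For pairwise $R$, an arc from an input $i$ to an output $o$ forces $\theta_i\ge\phi_o$ by Lemma 4.1.

(b) Let $c\in C\cap Z$ and $a\in W$. If (15) were feasible, the path $\gamma$ constructed above would satisfy $a\cdot(\gamma(\tau)\otimes c)\to\infty$, contrary to (3).

If $R$ passes the check, compactness gives $\epsilon>0$ such that $\sum_{i\in\mathcal I}a_i\ge\epsilon\sum_{o\in\mathcal O}a_o$ for all $a\in W$. By (2), $(-\mathbf 1,\epsilon\mathbf 1)\in C\cap Z$. ∎

Part (b) reflects a familiar fact: adding a productive activity to an unproductive one raises average productivity. This is why we allow $R$ to be only part of the list that generates the PPS.

In general, (15) is more permissive than (N), and it may require unequal output factors. Take $m=1$, $s=2$, and
$$r^1=(1,-1,0),\qquad r^2=(-1,2,-1).$$
Then $\mathbf 1\in W$, and $r^2$ violates (N). No vector $\delta=(\theta,\phi,\phi)$ with $\theta<\phi$ belongs to $\mathcal D$, because $\mathbf 1\cdot(\delta\otimes r^2)=\phi-\theta>0$. However, $\delta=(1,2,3)$ satisfies
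$$\delta\otimes r^1\le r^1,\qquad\delta\otimes r^2=2r^1+3r^2.$$
A measure with all six properties therefore exists.

## 6 An Illustrative Example

We use the PPS $T$ constructed in [12, Section 6] for the Paris 2024 Olympic Games. It has three inputs, and its outputs are gold, silver and bronze medals. Its trade-offs include the exchange of one silver medal for one bronze medal. In this section activities are written as $(x;y)$, and $T$ is held fixed.

We need only three results reported in [12].

| Nation | Inputs | Medals | Reported target |
|---|---|---|---|
| Albania | $(7957,2800,8)$ | $(0,0,2)$ | max RGM: $36.1$ bronze medals |
| Kosovo | $(5917,1800,9)$ | $(0,1,1)$ | max RGM: $20.5$ silver medals |
| Georgia | $(8173,3727,28)$ | $(3,3,1)$ | minimizing RGM: $(\mathbf 0;3.746,7.530,4.826)$ |

Let $x_A$ denote Albania's inputs. Allowing for rounding, the first row gives
$$\tilde F(x_A;0,0,2)\ge2/36.2=1/18.1.$$

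By the other two rows and free disposability, $T$ contains $(5917,1800,9;0,20.4,1)$ and $(\mathbf 0;0,7.5,4.8)$. Their convex combination with weights $8/9$ and $1/9$ uses no more than $x_A$. It produces more than $18.9$ silver medals and more than one bronze medal. Hence $(x_A;0,18.9,1)\in T$, and the medal trade-off gives $(x_A;0,1,18.9)\in T$.

At $(x_A;0,1,1)$ we therefore have $\phi^*\ge18.9$. We also have $\theta^*=0$, since $(\mathbf 0;0,1,1)\in T$. It follows that
$$\tilde F(x_A;0,1,1)\le\frac1{18.9}<\frac1{18.1}\le\tilde F(x_A;0,0,2).$$
Turning one of Albania's bronze medals into silver thus lowers its max RGM score.

Now let $R$ consist of the medal trade-off alone. The block of bronze is $\{\text{silver},\text{bronze}\}$, and all other blocks are singletons. The repair changes just one of the six LPs: it expands silver and bronze together instead of bronze alone. By Theorem 4.1, exchanging silver for bronze then never raises a score. By Theorem 4.3, such exchanges can remove at most half of the inefficiency reported by the original max RGM.

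The full list of Olympic trade-offs passes the frontier check [12, Table 4]. By Corollary 5.1, no measure on $\mathcal T$ with (SM), (CO) and (UI) satisfies (TM) for that full list.

## 7 Conclusions

Trade-offs can make a closest target measure strongly monotone while that measure rewards a DMU for applying them. Under the frontier assumption of [12], we identified exactly when strict closest target measures avoid this. We also showed that one LP decides whether any continuous, unit-invariant and strongly monotone measure can avoid it.

Under (N), the block max RGM respects the chosen trade-offs and retains indication, strong monotonicity, the treatment of zeros, and computation by at most $m+s$ LPs. For pairwise trade-offs it is the least upward correction of $\tilde F$ under our axioms, and $\kappa$ is the sharp factor by which the trade-offs can reduce reported inefficiency.

Two questions remain open. The first is to find and compute the least upward correction for trade-offs involving three or more factors. The second concerns smaller classes of technologies: the necessity part of Theorem 5.1 uses PPSs with a single frontier facet, and the criterion may change when these are excluded.

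## References

1. A. I. Ali, W. D. Cook and L. M. Seiford. Strict vs. weak ordinal relations for multipliers in data envelopment analysis. *Management Science* 37 (1991), 733–738.
2. K. Ando, A. Kai, Y. Maeda and K. Sekitani. Least distance based inefficiency measures on the Pareto-efficient frontier in DEA. *Journal of the Operations Research Society of Japan* 55 (2012), 73–91.
3. J. Aparicio and J. T. Pastor. Closest targets and strong monotonicity on the strongly efficient frontier in DEA. *Omega* 44 (2014), 51–57.
4. R. D. Banker, A. Charnes and W. W. Cooper. Some models for estimating technical and scale inefficiencies in data envelopment analysis. *Management Science* 30 (1984), 1078–1092.
5. A. Berman and R. J. Plemmons. *Nonnegative Matrices in the Mathematical Sciences*. SIAM, 1994.
6. A. Charnes, W. W. Cooper and E. Rhodes. Measuring the efficiency of decision making units. *European Journal of Operational Research* 2 (1978), 429–444.
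7. J.-P. Chavas and T. L. Cox. A generalized distance function and the analysis of production efficiency. *Southern Economic Journal* 66 (1999), 294–318.
8. R. Färe, S. Grosskopf and C. A. K. Lovell. *The Measurement of Efficiency of Production*. Kluwer-Nijhoff, 1985.
9. R. Färe and C. A. K. Lovell. Measuring the technical efficiency of production. *Journal of Economic Theory* 19 (1978), 150–162.
10. B. Golany. A note on including ordinal relations among multipliers in data envelopment analysis. *Management Science* 34 (1988), 1029–1033.
11. A. Hori and K. Sekitani. Variants of the slacks-based measure with assurance region and zeros in input–output data. arXiv:2404.14820.
12. A. Hori and K. Sekitani. A closer target setting approach to boundary problems with the Russell graph measure. arXiv:2605.05860, version dated November 20, 2026.
13. S. B. Levkoff, R. R. Russell and W. Schworm. Boundary problems with the "Russell" graph measure of technical efficiency: a refinement. *Journal of Productivity Analysis* 37 (2012), 239–248.
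14. V. V. Podinovski. Production trade-offs and weight restrictions in data envelopment analysis. *Journal of the Operational Research Society* 55 (2004), 1311–1322.
15. V. V. Podinovski and G. Papaioannou. Proper and consistent production tradeoffs in models of data envelopment analysis. *Operations Research* (2026), doi:10.1287/opre.2025.1995.
16. R. R. Russell. On the axiomatic approach to the measurement of technical efficiency. In W. Eichhorn (ed.), *Measurement in Economics*. Physica, 1988.
17. K. Sekitani and Y. Zhao. Closest targets in Russell graph measure of strongly monotonic efficiency for an extended facet production possibility set. arXiv:2312.15422.
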